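# Local Differential Privacy for the Spectral Radius and the Spectrum of a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the largest adjacency eigenvalue of every $n$-node graph can be published under pure $\epsilon$-edge local differential privacy (LDP) with additive error $O(\log^{3/2}n/\epsilon)$. We also show that error $\Omega(\sqrt{\log n}/\epsilon)$ is unavoidable. This eigenvalue is the growth rate of the number of paths, and it determines when Katz centrality exists. The best earlier bound for all graphs that we know of is $O(\sqrt n/\epsilon)$. We then publish the entire spectrum at once, with error $\tilde O(\sqrt j/\epsilon)$ for the $j$-th eigenvalue from either end. On weighted graphs, the factor $\sqrt j$ is optimal up to logarithms among algorithms built from Gaussian linear queries. We assume nothing about degrees, eigenvalue gaps or coherence. Our algorithms run a noisy path-counting iteration without clipping and read the eigenvalues from its rates of growth.

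## 1 Introduction

The relationships in a social network are sensitive, and users may not trust anyone to collect them. Differential privacy [5] limits what a publication reveals. Its local version for graphs, edge LDP [13, 18], requires each user to randomize everything they report about their adjacency vector. This is usually costly: even the number of edges can only be estimated with error $\Omega(\sqrt n)$ [3].

Betzer, Suppakitpaisarn and Hillebrand [1] estimate the number of paths and Katz centrality under edge LDP. In each round, every user adds up the values of their neighbors and adds noise proportional to the largest current value. They show that this noise can grow exponentially, even on the empty graph, and they control it by clipping.

Both statistics are governed by the spectral radius $\lambda_1$, the largest eigenvalue of the adjacency matrix. The number of paths of length $k$ grows like $\lambda_1^k$, and the Katz series converges exactly when the attenuation factor is below $1/\lambda_1$. The experiments of [1] set both the attenuation factor and the clipping factor from the true $\lambda_1$, which the server does not know. A trusted curator could publish $\lambda_1$ with error $O(1/\epsilon)$, whereas perturbing each edge locally gives $O(\sqrt n/\epsilon)$. We ask which is closer to the truth under LDP, for $\lambda_1$ and for the other eigenvalues.

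### 1.1 Our Contribution

Our main result can be summarized as follows:

> On every graph, the extreme eigenvalues can be published under pure edge LDP with polylogarithmic additive error. All eigenvalues can be published together, with an error that grows only as the square root of their position from the nearer end of the spectrum.

Let $j^*=\min\{j,n+1-j\}$. We prove the following bounds.

| Target | Our error | Our lower bound |
|---|---|---|
| $\lambda_1$ | $O(\log^{3/2}n/\epsilon)$ (Theorem 4.1) | $\Omega(\sqrt{\log n}/\epsilon)$ for all edge LDP algorithms (Theorem 4.6) |
| every $\lambda_j$ | $O(\sqrt{j^*+\log n}\,\log^3n/\epsilon)$ (Theorem 4.3) | $\Omega(\sqrt{j/\log j})$ for $j\le n/200$, for Gaussian query algorithms on weighted graphs (Theorem 4.7) |

The algorithms appear in Section 3. The first is close to the unclipped baseline of [1]. Its iterate need not approach an eigenvector. Nevertheless, Section 4.1 shows that noise of level $\sigma$ raises its growth rate by only about $\sigma^2\log n/\lambda_1$. To keep the noise from cancelling the growth, we run three copies with a common noise scale and use the transience of Gaussian walks in three dimensions.

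For the other eigenvalues, we iterate a block of vectors and shape the noise according to a few rows of the block. Section 4.2 proves that the leading singular values of the block then grow at the correct rates, even without gaps between the eigenvalues. Section 4.3 contains the lower bounds.

### 1.2 Related Works

Following [1], Hu, Wang and Dong [12] counted paths and trees under edge LDP. Chen and Peng [3] then obtained nearly optimal errors for all fixed patterns. These results concern patterns of constant size, and their errors contain a factor $\sqrt n$.

With a curator, eigenvalues can be perturbed directly [10, 21]. Under LDP, spectral methods have mainly been studied for clustering, using edge flipping [11] or power iteration [19] on graphs with community structure. See also [14].

The closest algorithm is the private power method of Hardt and Roth [9] and Hardt and Price [8], which scales its noise to the largest entry of the iterate and can be run locally. It aims at an eigenvector. The error in [9] grows as the square root of the coherence, which is of order $\sqrt n$ already for a star. That loss is necessary for publishing a vector, even with a curator [9]. Similarly, publishing a matrix close to the Laplacian in operator norm requires error $\Omega(\sqrt n)$ [6]. Our results show that the eigenvalues escape these barriers, even in the local model.

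To obtain pure privacy from Gaussian noise, we add rare jumps to the input. Rare input perturbations are used for pure privacy by Zou [22], and a different replacement for Gaussian releases appears in [3]. We give a short proof of the version we need. Our choice of rows is the maximum-volume rule [16]. The lower bound for $\lambda_1$ encodes a two-party inner product, in the spirit of [15], and uses an inequality from [7].

## 2 Preliminaries

### 2.1 Notations

The input is an undirected graph $G=([n],E)$ with adjacency matrix $A$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. User $v$ holds the adjacency vector $a_v$. We assume that $0<\epsilon\le1$ and that $n$ exceeds an absolute constant. Arithmetic is exact, and $\tilde O$ hides powers of $\log n$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $X$, $X[v]$ is a row, $X[R]$ is the submatrix with rows in $R$, $X^+$ is the pseudoinverse, and $\mathrm{sv}_j(X)$ is the $j$-th largest singular value. A *Gaussian* vector or matrix has independent $N(0,1)$ entries. We use four standard facts [4, 17, 20].

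- **(F1)** For $p\le q$, the singular values of a $p\times q$ Gaussian matrix all lie within $\sqrt p+x$ of $\sqrt q$, except with probability $2e^{-x^2/2}$.
- **(F2)** Suppose that each of at most $S$ random variables is, given the past, a centered normal with standard deviation at most $w$. Then their sum has absolute value at most $xw\sqrt S$, except with probability $2e^{-x^2/2}$.
- **(F3)** The unit sphere of $\mathbb R^p$ has a $\frac14$-net of size at most $9^p$. We have $\|X\|\le2\max|w^TXz|$, where $w$ and $z$ range over such nets.
- **(F4)** For $p\ge2$, reals $x,w$ and $g\sim N(0,1)$, we have $(\mathbb E|x+wg|^p)^{2/p}\le x^2+(p-1)w^2$.

### 2.2 Local Differential Privacy with Multiple Rounds

An algorithm runs for finitely many rounds. Each message of user $v$ depends on $a_v$, on the public messages so far, and on private coins that $v$ may keep between rounds. The transcript $y$ therefore has a density $\prod_vF_v(y,a_v)$ with respect to a measure independent of $G$. Here $F_v(y,a_v)$ is the density of the messages of $v$ when all other messages are as recorded in $y$.

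**Definition 2.1 ($\epsilon$-edge LDP, cf. [18]).** An algorithm is $\epsilon$-edge LDP if $F_v(y,a)\le e^\epsilon F_v(y,a')$ for all $v$ and $y$, and all $a,a'$ that differ in one bit.

Changing one edge then changes the density of the transcript by a factor of at most $e^{2\epsilon}$. This is $2\epsilon$-relationship differential privacy [13].

### 2.3 Gaussian Queries

**Definition 2.2.** In a *Gaussian query algorithm*, the server adaptively chooses users $v$ and vectors $q\in\mathbb R^n$. It receives $\langle a_v,q\rangle+g$ with a fresh $g\sim N(0,1)$. The algorithm has *budget* $\rho$ if, on every transcript and for all $u,v$, the sum of $q[u]^2$ over the queries sent to $v$ is at most $\rho$.

**Lemma 2.3.** *Take a Gaussian query algorithm with budget $\rho=\epsilon^2/(8\ln n)$, and let $h=8\ln n/\epsilon$. Let each user draw, once, a vector $\zeta_v\in\mathbb Z^n$ whose entries are independent and equal $k$ with probability proportional to $n^{-4|k|}$. Let the user answer all queries with $a_v+h\zeta_v$ in place of $a_v$. The resulting algorithm is $\epsilon$-edge LDP, and all $\zeta_v$ are zero with probability at least $1-2n^{-2}$.*

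*Proof.* Each of the $n^2$ entries is nonzero with probability at most $2n^{-4}$. For privacy, fix a transcript. This fixes the queries $q_i$ to $v$ and the answers $y_i$. Up to a constant, $F_v(y,a)$ equals
$$F(a)=\sum_{\zeta}\mathbb P[\zeta_v=\zeta]\exp\Big(-\tfrac12\sum_i(y_i-\langle a+h\zeta,q_i\rangle)^2\Big),$$
which is defined for all real vectors $a$. Let $e$ be a coordinate vector or its negative, and put $\phi(x)=\ln F(a+xe)+\rho x^2/2$.

By the budget condition, $\exp\phi$ is a sum of log-convex functions, so $\phi$ is convex. Shifting the summation index gives $F(a+he)\le n^4F(a)$. Since $h\ge1$,
$$\ln\frac{F(a+e)}{F(a)}\le\phi(1)-\phi(0)\le\frac{\phi(h)-\phi(0)}h\le\frac{4\ln n}h+\frac{\rho h}2=\epsilon.\qquad\square$$

### 2.4 Number of Paths, Katz Centrality and the Spectral Radius

As in [1], paths may repeat nodes. The vector $A^k\mathbf 1$ counts the paths of length $k$ from each node, and Katz centrality is $\sum_{k\ge1}\alpha^kA^k\mathbf 1$. By the Perron–Frobenius theorem, $\|A\|=\lambda_1<n$, and $\lambda_1$ has a nonnegative unit eigenvector. Hence
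$$\lambda_1^k\le\mathbf 1^TA^k\mathbf 1\le n\lambda_1^k,$$
and the Katz series converges at all nodes if and only if $\alpha\lambda_1<1$.

## 3 Our Estimators of the Spectral Radius and the Spectrum

The users perform only one operation, which we call $\mathrm{Mult}(Q,\sigma)$. The server broadcasts a matrix $Q$ with $n$ rows, each of norm at most $1$. User $v$ returns $a_v^TQ$ plus $\sigma$ times a Gaussian vector. The server thus obtains $AQ+\sigma\Gamma$ with $\Gamma$ Gaussian. This takes one round and uses budget $1/\sigma^2$.

Algorithm 1 counts paths in the graph with a loop of weight $s$ added at every node.

> **Algorithm 1:** $\mathrm{Growth}(s,S,\rho')$
>
> **Input:** shift $s>0$, number of steps $S$, budget $\rho'$
>
> **Output:** an estimate of $\lambda_1+s$
>
> 1. **[Server]** $\sigma\gets\sqrt{S/\rho'}$ and $X_0\gets[\mathbf 1\ \ \mathbf 0\ \ \mathbf 0]\in\mathbb R^{n\times3}$. Write $m_t=\max_v\|X_t[v]\|$.
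> 2. For $t=0,\dots,S-1$:
>    - **[Users]** $U\gets\mathrm{Mult}(X_t/m_t,\sigma)$.
>    - **[Server]** $X_{t+1}\gets sX_t+m_tU$.
> 3. Return $m_S^{1/S}$.

A common noise scale would drown every direction that grows more slowly than the fastest one. Algorithm 2 therefore expresses all rows of its iterate through a few representative rows.

**Lemma 3.1.** *Let $Z\in\mathbb R^{n\times b}$ have rank $b\le n/2$. There is a set $R$ of $2b$ rows such that $Z[R]$ has rank $b$ and every row of $ZZ[R]^+$ has norm at most $1$.*

*Proof.* Let $\mathrm{vol}(R)=\det(Z[R]^TZ[R])$. Choose $R$ of positive volume such that no exchange of one row increases the volume. Row $u$ of $ZZ[R]^+$ has squared norm $\ell=Z[u](Z[R]^TZ[R])^{-1}Z[u]^T$, which is at most $1$ for $u\in R$. For $u\notin R$, put $R'=R\cup\{u\}$. Then $\mathrm{vol}(R')=(1+\ell)\mathrm{vol}(R)$, and the Cauchy–Binet formula gives
$$(b+1)\mathrm{vol}(R')=\sum_{i\in R'}\mathrm{vol}(R'\setminus\{i\})\le(2b+1)\mathrm{vol}(R).$$
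Hence $\ell<1$. $\square$

> **Algorithm 2:** $\mathrm{Block}_\pm(s,b,S,\rho')$
>
> **Input:** a sign, scale $s$, width $b$, number of steps $S$, budget $\rho'$
>
> **Output:** estimates of the $\lfloor b/4\rfloor$ largest eigenvalues of $\pm A$
>
> 1. **[Server]** $\sigma\gets\sqrt{S/\rho'}$. Draw a Gaussian $Z_0\in\mathbb R^{n\times b}$.
> 2. For $t=0,\dots,S-1$:
>    - **[Server]** Choose $R_t$ for $Z_t$ by Lemma 3.1.
>    - **[Users]** $U\gets\mathrm{Mult}(Z_tZ_t[R_t]^+,\sigma)$.
>    - **[Server]** $Z_{t+1}\gets Z_t\pm s^{-1}UZ_t[R_t]$.
> 3. Return $s(\mathrm{sv}_j(Z_S)^{1/S}-1)$ for each $j\le b/4$.

Almost surely $m_t>0$ and $Z_t$ has rank $b$. Otherwise the server halts.

We now fix the parameters. Let $\rho=\epsilon^2/(8\ln n)$ and $\Delta=2\ln n/\sqrt\rho=\Theta(\log^{3/2}n/\epsilon)$. Both estimators start from the rough bound
$$\bar\lambda=\min\big\{e^2\,\mathrm{Growth}(20\Delta,\lceil\ln n\rceil,\rho/4),\ n+20\Delta\big\}.$$

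**The radius estimator** returns $\hat\lambda=\mathrm{Growth}(\bar\lambda,\lceil\bar\lambda\ln n/\Delta\rceil,\rho/4)-\bar\lambda$.

**The spectrum estimator** sets $s=2\min\{\bar\lambda,n\}$ and $\rho'=\rho/(6\ln n)$. It runs Algorithm 2 in parallel for both signs and all widths $b=2^i\lceil200\ln n\rceil\le n/2$ with $i\ge0$. The number of steps is $S=\lfloor S_b\rfloor$, where
$$S_b=\frac{s}{\ln n}\sqrt{\frac{c_0\rho'}b}$$
and $c_0$ is the constant of Lemma 4.5. A run with $S<2\ln n$ is skipped and returns zeros. The estimate $\hat\lambda_j$ is chosen as follows.

- If $j^*\le n/16$, use the smallest width $b\ge4j^*$. For $j=j^*$, take output $j$ of $\mathrm{Block}_+$. Otherwise, take the negative of output $j^*$ of $\mathrm{Block}_-$.
- For the remaining indices, make a single call $U=\mathrm{Mult}(I,2/\sqrt\rho)$ and take the $j$-th eigenvalue of $(U+U^T)/2$.

In both estimators, the users answer as in Lemma 2.3.

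**Theorem 3.2.** *Both estimators are $\epsilon$-edge LDP.*

*Proof.* A run of either algorithm uses budget $S/\sigma^2=\rho'$. The radius estimator thus uses $\rho/2$. The spectrum estimator makes at most $3\ln n$ runs of Algorithm 2, so it uses at most $\rho/4+\rho/2+\rho/4$. Lemma 2.3 applies. $\square$

## 4 Theoretical Analysis

In Sections 4.1 and 4.2 we assume that all $\zeta_v$ are zero. This adds at most $2n^{-2}$ to the failure probability.

### 4.1 Error of the Radius Estimator

#### 4.1.1 Main Theorem

**Theorem 4.1.** *On every graph, with probability at least $1-1/n$, the radius estimator uses $O(\log n+\epsilon\lambda_1)$ rounds and satisfies*
$$|\hat\lambda-\lambda_1|\le76\Delta=O(\log^{3/2}n/\epsilon).$$
*If its second call is limited to $S\ge2\ln n$ steps, the error is $O(\Delta+\lambda_1\log n/S)$.*

In particular, the server can privately choose the attenuation factor $\alpha=1/(\hat\lambda+77\Delta)$. The Katz series then converges, and $1/\alpha$ is within $O(\Delta)$ of its critical value.

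#### 4.1.2 Proofs

**Lemma 4.2.** *Let $\mu=\lambda_1+s$, and let $\hat\mu$ be the output of Algorithm 1. With probability at least $1-2n^{-2}$,*
$$-\frac{2\ln n}S\le\ln\frac{\hat\mu}\mu\le\frac{\ln n}S+\frac{9S\ln n}{\rho'\mu^2}.$$

*Proof.* Put $B=(A+sI)/\mu$, $\eta=\sigma/\mu$, $Y_t=X_t/\mu^t$ and $y_t=m_t/\mu^t$. Then $\|B\|=1$, $\hat\mu/\mu=y_S^{1/S}$, and
$$Y_{t+1}=BY_t+\eta y_t\Gamma_t$$
with fresh Gaussian matrices $\Gamma_t$.

*Lower bound.* Let $z\ge0$ be a unit vector with $Bz=z$, and let $w_t=z^TY_t\in\mathbb R^3$. Given the past, the increment $w_{t+1}-w_t=\eta y_tz^T\Gamma_t$ is spherically symmetric. By Newton's theorem, the average of $1/\|x\|$ over a sphere in $\mathbb R^3$ with center $w$ and radius $r$ is $1/\max\{r,\|w\|\}$. Hence $1/\|w_t\|$ is a supermartingale.

We have $\|w_0\|=z^T\mathbf 1$ and $\|w_S\|\le y_S\,z^T\mathbf 1$. Therefore $\mathbb E[1/y_S]\le1$, and $y_S\ge n^{-2}$ except with probability $n^{-2}$.

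*Upper bound.* Let $p=2\ln n$, write $|\xi|_p=(\mathbb E|\xi|^p)^{1/p}$, and put $u_t=|y_t|_p^2$. Suppose $g\sim N(0,1)$ is independent of the random pair $(\xi,w)$. Applying (F4) conditionally, and then the triangle inequality in $L^{p/2}$, gives
$$|\xi+wg|_p^2\le|\xi|_p^2+p|w|_p^2.\tag{1}$$

Now expand $Y_t=B^tY_0+\eta\sum_{i<t}y_iB^{t-1-i}\Gamma_i$. Given the past, each entry of the $i$-th summand is a centered normal with variance at most $\eta^2y_i^2$. Apply (1) repeatedly to each of the three entries of row $v$, and add the results. Since $\|B^t\mathbf 1\|^2\le n$, we get
$$\big|\,\|Y_t[v]\|\,\big|_p^2\le n+3p\eta^2\sum_{i<t}u_i.$$

Because $y_t^p\le\sum_v\|Y_t[v]\|^p$ and $n^{2/p}=e$, it follows that $u_t\le en+3ep\eta^2\sum_{i<t}u_i$. By induction, $u_t\le en(1+3ep\eta^2)^t$. Markov's inequality gives $y_S\le e\sqrt{u_S}$, except with probability $e^{-p}=n^{-2}$. In that case,
$$\ln y_S\le\tfrac32+\tfrac12\ln n+3e\eta^2S\ln n\le\ln n+9\eta^2S\ln n.$$
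Divide by $S$ and substitute $\eta^2=S/(\rho'\mu^2)$. $\square$

*Proof of Theorem 4.1.* Both calls have $\rho'=\ln^2n/\Delta^2$. In the first call, $\mu\ge20\Delta$ and $\ln n\le S\le2\ln n$. Lemma 4.2 gives $|\ln(\hat\mu/\mu)|\le2$, so
$$\lambda_1+20\Delta\le\bar\lambda\le e^4(\lambda_1+20\Delta).\tag{2}$$

In the second call, $\bar\lambda\le\mu\le2\bar\lambda$ and $1\le S\Delta/(\bar\lambda\ln n)\le2$. The lemma gives $|\ln(\hat\mu/\mu)|\le19\Delta/\bar\lambda\le1$. Since $|e^x-1|\le2|x|$ for $|x|\le1$, the error is at most $76\Delta$. The number of rounds follows from (2).

With a smaller $S\ge2\ln n$, the lemma gives $|\ln(\hat\mu/\mu)|\le2\ln n/S+18\Delta/\bar\lambda\le2$. The error is then $O(\bar\lambda\log n/S+\Delta)$, and (2) finishes the proof. $\square$

### 4.2 Error of the Spectrum Estimator

#### 4.2.1 Theorems

**Theorem 4.3.** *There is an absolute constant $C$ such that, on every graph and with probability at least $1-1/n$, the spectrum estimator uses $O(\log n+\epsilon\lambda_1)$ rounds and satisfies*
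$$|\hat\lambda_j-\lambda_j|\le\Delta_j:=C\sqrt{j^*+\ln n}\,\frac{\ln^3n}\epsilon\qquad\text{for all }j\in[n].$$

**Corollary 4.4.** *With the same probability, all $n$ eigenvalues can be published under $\epsilon$-edge LDP with maximum error $\tilde O(|E|^{1/4}/\sqrt\epsilon)$.*

For constant $\epsilon$ and constant average degree, this is $\tilde O(n^{1/4})$, however large the hubs are.

#### 4.2.2 Proofs

The following stability lemma is the main step.

**Lemma 4.5.** *There is an absolute constant $0<c_0<1$ with the following property. Let $B$ be symmetric with eigenvalues $\frac32\ge\beta_1\ge\dots\ge\beta_n\ge\frac12$. Suppose that*
$$200\ln n\le b\le n/2,\qquad1\le S\le n,\qquad\eta^2Sb\ln^2n\le c_0.$$
*Let $Z_0\in\mathbb R^{n\times b}$ be Gaussian, and let*
$$Z_{t+1}=BZ_t+\eta\Gamma_tZ_t[R_t],$$
*where $R_t$ is a set of $2b$ rows determined by the past and $\Gamma_t\in\mathbb R^{n\times2b}$ is a fresh Gaussian matrix. Then, with probability at least $1-n^{-3}$,*
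$$n^{-2}\beta_j^S\le\mathrm{sv}_j(Z_S)\le n^2\beta_j^S\qquad\text{for all }j\le b/4.$$

*Proof.* Fix an integer $0\le k\le b/4$ and $\mu\in\{\beta_k,\beta_{k+1}\}$, with $\mu=\beta_1$ if $k=0$. We show that, except with probability $n^{-5}$,
$$\mathrm{sv}_k(Z_S)\ge n^{-2}\mu^S\quad(\text{if }k\ge1),\qquad\mathrm{sv}_{k+1}(Z_S)\le n^2\mu^S.\tag{3}$$
A union bound over $k$ and $\mu$ then proves the lemma.

Let the columns of $V\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for $\beta_1,\dots,\beta_k$. Define
$$P=I-VV^T,\qquad J=[I_k\ \ 0]\in\mathbb R^{k\times b},\qquad\Lambda=\mathrm{diag}\Big(\frac{\beta_1}\mu,\dots,\frac{\beta_k}\mu,1,\dots,1\Big)\in\mathbb R^{b\times b}.$$
Both $PB/\mu$ and $\Lambda^{-1}$ have norm at most $1$. We will not need them to contract strictly, which is why no gap is required.

*Step 1: a moving basis.* We change the basis of the columns at every step so that the component along $V$ stays equal to $J$. This is a form of the graph transform from hyperbolic dynamics.

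By (F1), the singular values of $V^TZ_0$ lie in $[\sqrt b/4,2\sqrt b]$, except with probability $2e^{-b/32}\le2n^{-6}$. Condition on such a value of $V^TZ_0$. The matrix $PZ_0$ is independent of it.

Let the first $k$ columns of $T\in\mathbb R^{b\times b}$ be $(V^TZ_0)^+$. Let its other columns be an orthonormal basis of $\ker(V^TZ_0)$, divided by $\sqrt b$. The two groups of columns are orthogonal, so
$$V^TZ_0T=J,\qquad\|T\|\le4/\sqrt b,\qquad\|T^{-1}\|\le2\sqrt b.$$

Starting from $M_0=I_b$, define
$$W_t=\mu^{-t}Z_tTM_t,\quad N_t=\frac\eta\mu\Gamma_tW_t[R_t],\quad H_t=J^TV^TN_t,\quad M_{t+1}=M_t(\Lambda+H_t)^{-1}.$$
The inverse exists almost surely, because $\det(\Lambda+H_t)$ is a nonzero polynomial in $\Gamma_t$. We have
$$W_{t+1}=(BW_t/\mu+N_t)(\Lambda+H_t)^{-1}.$$
If $V^TW_t=J$, then $V^T(BW_t/\mu+N_t)=J(\Lambda+H_t)$. Thus $V^TW_t=J$ for all $t$. Moreover, the last $b-k$ rows of $\Lambda+H_t$ are those of the identity, so the same holds for $M_t$.

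We track the remaining quantities together. Put
$$\Xi_t=\begin{pmatrix}PW_t\\M_t\end{pmatrix},\qquad D=\begin{pmatrix}PB/\mu&0\\0&I_b\end{pmatrix},\qquad\bar P=\begin{pmatrix}P\\0\end{pmatrix}.$$
Then $\|D\|\le1$ and $\Xi_{t+1}=(D\Xi_t+\bar PN_t)(\Lambda+H_t)^{-1}$. Equivalently,
$$\Xi_{t+1}-D\Xi_t\Lambda^{-1}=(\bar P-D\Xi_t\Lambda^{-1}J^TV^T)\,N_t\,(\Lambda+H_t)^{-1}.\tag{4}$$

*Step 2: $\Xi_t$ stays bounded.* Let $\kappa_t$ be the maximum of $\|w^TD^i\Xi_t\|$ over $0\le i\le S-t$ and unit vectors $w$ with at most $2b$ nonzero entries. Set
$$K=52\sqrt{\ln n},\qquad x=\sqrt{8b\ln n},\qquad\gamma=\eta Kx\sqrt S.$$
Since $\gamma^2\le8\cdot52^2c_0$, we can choose $c_0$ so that $\gamma\le1/64$. We claim that $\kappa_t\le K$ for all $t\le S$. As $W_t=PW_t+VJ$, the inequality $\kappa_t\le K$ implies
$$\|M_t\|\le K,\qquad\|W_t[R]\|\le2K\quad\text{whenever }|R|\le2b.\tag{5}$$

A *test* is a tuple $(\tau,i,w,z)$ with $\tau,i\ge0$ and $\tau+i\le S$. Here $w$ belongs to a fixed $\frac14$-net of the unit sphere on some set of $2b$ coordinates, and $z$ belongs to a fixed $\frac14$-net of the unit sphere of $\mathbb R^b$. There are at most $(n+1)^2(2n)^{2b}9^{3b}\le n^{3b}$ tests. For a test, define
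$$f_t=w^TD^{i+\tau-t}\,\Xi_t\,\Lambda^{-(\tau-t)}z,\qquad0\le t\le\tau.$$
By (F3), $\kappa_\tau\le K$ holds if $|f_\tau|\le K/2$ for all tests with this $\tau$.

The upper block of $\Xi_0$ is $PZ_0T$. Its contribution to $f_0$ is a centered normal with variance at most $16/b$. The lower block contributes at most $1$ in absolute value. Hence, except with probability $2e^{-x^2/2}=2n^{-4b}$,
$$|f_0|\le1+4x/\sqrt b\le K/4.\tag{6}$$

For $t<\tau$, let
$$z_t=\Lambda^{-(\tau-t-1)}z,\qquad q_t^T=w^TD^{i+\tau-t-1}(\bar P-D\Xi_t\Lambda^{-1}J^TV^T).$$
The vector $q_t$ is determined before $\Gamma_t$ is drawn. We have $\|z_t\|\le1$, and $\|q_t\|\le1+\kappa_t$ because $i+\tau-t\le S-t$. By (4),
$$f_{t+1}-f_t=\underbrace{q_t^TN_t\Lambda^{-1}z_t}_{\xi_t}-\underbrace{q_t^TN_t\Lambda^{-1}H_t(\Lambda+H_t)^{-1}z_t}_{\xi'_t}.$$

When $\kappa_t\le K$, (5) and $\mu\ge\frac12$ show that $\xi_t$ is conditionally a centered normal with standard deviation at most $8\eta K^2$. By (F2), except with probability $2n^{-4b}$,
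$$\Big|\sum_{t<\tau}\xi_t\,\mathbf 1\{\kappa_t\le K\}\Big|\le8\gamma K\le K/8.\tag{7}$$
By (F1), except with probability $4Sn^{-4b}$,
$$\|V^T\Gamma_t\|\le2x\quad\text{and}\quad\|q_t^T\Gamma_t\|\le2x\|q_t\|\qquad\text{for all }t<\tau.\tag{8}$$

Thus (6)–(8) hold for all tests, except with probability $8n^{1-b}$. Assume that they do, and suppose inductively that $\kappa_t\le K$ for all $t<\tau$. Then (5) and (8) give
$$\|H_t\|\le8\eta Kx\le\tfrac12,\qquad\|(\Lambda+H_t)^{-1}\|\le2,\qquad\|q_t^TN_t\|\le16\eta K^2x.$$
Therefore $\sum_{t<\tau}|\xi'_t|\le256\gamma^2K\le K/16$. With (6) and (7), this gives $|f_\tau|<K/2$ and proves the claim.

*Step 3: the singular values.* Let $Y=\mu^{-S}Z_ST$, so that $YM_S=W_S$. For $k\ge1$, the identity $V^TYM_S=J$ and (5) give $\mathrm{sv}_k(Y)\ge1/K$.

Also by (5), $\|W_S\|\le2K\sqrt n$. If $z$ is supported on the last $b-k$ coordinates, then $\|M_Sz\|\ge\|z\|$, so $\|YM_Sz\|\le2K\sqrt n\,\|M_Sz\|$. These vectors $M_Sz$ form a subspace of dimension $b-k$. Hence $\mathrm{sv}_{k+1}(Y)\le2K\sqrt n$. The bounds on $T$ and $T^{-1}$ now give (3). $\square$

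*Proof of Theorem 4.3.* Condition on a value of $\bar\lambda$ satisfying (2), so that $s\ge2\lambda_1$. Since $Z_t[R_t]^+Z_t[R_t]=I$, Algorithm 2 follows the recursion of Lemma 4.5 with $B=I\pm A/s$ and $\eta=\sigma/s$. We have $S\le n$ and
$$\eta^2Sb\ln^2n=\frac{S^2b\ln^2n}{\rho's^2}\le c_0.$$

In a run that is not skipped, the lemma bounds every error by
$$\tfrac32s(n^{2/S}-1)\le\frac{6s\ln n}S\le\frac{12s\ln n}{S_b}=O\Big(\frac{\sqrt b\,\ln^3n}\epsilon\Big).$$
In a skipped run, $S_b<3\ln n$ and the error is at most $s/2$, so the same bound holds. For $j^*\le n/16$, the required width exists and is $O(j^*+\ln n)$.

For the other indices, Weyl's inequality and (F1) bound the error by $O(\sqrt{n/\rho})$, except with probability $2e^{-n/2}$. This is at most $\Delta_j$ for a suitable $C$. The failure probabilities add up to less than $1/n$. Finally, (2) gives $S_b=O(1+\epsilon\lambda_1)$. $\square$

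*Proof of Corollary 4.4.* Replace $\hat\lambda_j$ by the point of $[\hat\lambda_j-\Delta_j,\hat\lambda_j+\Delta_j]$ closest to zero. The error becomes at most $\min\{|\lambda_j|,2\Delta_j\}\le\sqrt{2|\lambda_j|\Delta_j}$. Since $\sum_i\lambda_i^2=2|E|$, we have $|\lambda_j|\le\sqrt{2|E|/j^*}$. $\square$

**Remark.** The proofs apply unchanged to graphs with edge weights in $[0,1]$. The error bound of Theorem 4.3 also holds for the Laplacian $L$, with $O(n)$ rounds. Indeed, $(LQ)[v]=\sum_ua_v[u](Q[v]-Q[u])$, so multiplying by $L$ costs at most four times the budget, and we may take $s=2n$. In particular, the algebraic connectivity can be published with polylogarithmic additive error.

### 4.3 Lower Bounds

#### 4.3.1 Theorems

**Theorem 4.6.** *Let $n^{-1/10}\le\epsilon\le1$. For every $\epsilon$-edge LDP estimator of $\lambda_1$, with any number of rounds, there is a graph on which its error is $\Omega(\sqrt{\log n}/\epsilon)$ with probability at least $1/3$.*

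Theorem 4.1 is therefore optimal up to one factor of $\log n$. The next theorem has a narrower scope. It covers every adaptive choice of Gaussian linear queries, but not every LDP algorithm.

**Theorem 4.7.** *Let $j\le n/200$ exceed an absolute constant. For every Gaussian query algorithm with budget at most $1$, there is a graph with weights in $[0,1]$ on which its error for $\lambda_j$ is $\Omega(\sqrt{j/\log j})$ with probability at least $1/3$.*

#### 4.3.2 Proofs

For Theorem 4.6, place $g=\lfloor n^{1/3}\rfloor$ independent random gadgets on fixed disjoint sets of nodes, and leave the other nodes isolated. Let $P_0$ be the law of the transcript when all gadgets have law $\nu_0$. Let $P_i$ be its law when gadget $i$ instead has law $\nu_1$.

**Lemma 4.8.** *If $\mathrm{KL}(P_i\|P_0)\le(\ln g)/200$ for all $i$, then the total variation distance between $P_0$ and $\frac1g\sum_iP_i$ is at most $1/5$.*

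*Proof.* Let $L_i=dP_i/dP_0$. The density of the transcript factorizes over the gadgets. For $i\ne i'$, the product $L_iL_{i'}$ is thus the likelihood ratio when both gadgets have law $\nu_1$. Hence $\mathbb E_0[L_iL_{i'}]=1$.

Since $\mathbb E_i(\ln L_i)_+\le\mathrm{KL}(P_i\|P_0)+1$, Markov's inequality gives $P_i[L_i>\sqrt g]\le0.011$. Put $\tilde L=\frac1g\sum_iL_i\mathbf 1\{L_i\le\sqrt g\}$. Then $\mathbb E_0\tilde L\ge0.989$ and $\mathbb E_0\tilde L^2\le1+g^{-1/2}$. The distance is at most
$$\mathbb E_0(1-\tilde L)_+\le(0.022+g^{-1/2})^{1/2}\le1/5.\qquad\square$$

We also use the following result of Hadar, Liu, Polyanskiy and Shayevitz.

**Lemma 4.9 ([7], inequality (10), from Theorems 4 and 5).** *Let $(X_i,Y_i)$, $i\in[m]$, be independent pairs of uniform bits with $\mathbb P[X_i=Y_i]=(1+r)/2$. Alice holds $X$ and Bob holds $Y$. Let $\Pi$ be the transcript of any randomized interactive protocol between them, and let $P^r$ be its law. Then $\mathrm{KL}(P^r\|P^0)\le r^2I(\Pi;X,Y)$.*

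*Proof of Theorem 4.6.* We construct $\nu_0$ and $\nu_1$ satisfying Lemma 4.8. With probability $1-o(1)$, the value of $\lambda_1$ will lie below one threshold when all gadgets have law $\nu_0$, and above another when one has law $\nu_1$. The thresholds will differ by $\Omega(\sqrt{\log n}/\epsilon)$. This suffices, because the two error probabilities of any test add up to at least $4/5$.

If $\epsilon>1/6400$, let $\nu_0$ be the empty graph and $\nu_1$ the clique on $h=\lfloor\sqrt{(\ln g)/200}\rfloor$ nodes. Privacy bounds the divergence by $2\epsilon\binom h2\le h^2$, and the spectral radii differ by $h-1$.

Now let $\epsilon\le1/6400$. Put $m=\lfloor n^{1/4}\rfloor$, $t=\sqrt{\ln n/m}$ and $r=t/(100\epsilon)$, so that $64t\le r=o(1)$. A gadget has two hubs and $2m$ ports $u_1,\dots,u_m,u'_1,\dots,u'_m$. For each $i$:

- $m$ further nodes are adjacent to exactly $u_i$ and $u'_i$;
- the first hub is adjacent to $u_i$ if $X_i=1$;
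- the second hub is adjacent to $u'_i$ if $Y_i=1$.

The bits have correlation $0$ under $\nu_0$ and $r$ under $\nu_1$. The gadgets use $O(n^{5/6})$ nodes in total.

*Divergence.* Fix a gadget. Bob can simulate its second hub and its ports $u'_i$. Alice can simulate everything else, sampling the other gadgets herself. Changing one pair $(X_i,Y_i)$ changes the density of the transcript by a factor of at most $e^{4\epsilon}$. This implies a divergence of at most $(4\epsilon)^2/2$ [2]. As the pairs are independent,
$$I(\Pi;X,Y)\le\sum_iI(\Pi;X_i,Y_i\mid\text{the other pairs})\le8\epsilon^2m.$$
By Lemma 4.9, the divergence in Lemma 4.8 is at most $8r^2\epsilon^2m=(\ln n)/1250\le(\ln g)/200$.

*Spectral radius.* Let $\alpha_1,\alpha_2,\gamma$ be the averages of $X_i$, $Y_i$ and $X_iY_i$. The gadget is bipartite with the ports on one side. Its spectral radius $\lambda$ therefore satisfies
$$\lambda^2=\|2mP+UU^T\|.$$
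Here $P$ projects onto the vectors that are constant on each pair $\{u_i,u'_i\}$, and the two columns of $U$ indicate the neighbors of the hubs.

For $z>2$, the Schur complement shows that $\lambda^2$ is below, equal to, or above $mz$ according as the norm of
$$U^T(mzI-2mP)^{-1}U=\frac1{z(z-2)}\begin{pmatrix}(z-1)\alpha_1&\gamma\\\gamma&(z-1)\alpha_2\end{pmatrix}$$
is below, equal to, or above $1$. This norm is nondecreasing in $\alpha_1,\alpha_2,\gamma$. When $\alpha_1=\alpha_2=\alpha>0$, it equals $1$ at
$$z(\alpha,\gamma)=\tfrac12\big(2+\alpha+\sqrt{4+\alpha^2+4\gamma}\big).$$
On $[0,1]^2$ we have $z\le3$, $0\le\partial_\alpha z\le1$ and $\partial_\gamma z\ge1/3$.

By Hoeffding's inequality, all averages in all gadgets are within $t$ of their means with probability $1-o(1)$. Then every $\nu_0$-gadget has $\lambda^2\le m\,z(\frac12+t,\frac14+t)$, and a $\nu_1$-gadget has $\lambda^2\ge m\,z(\frac12-t,\frac{1+r}4-t)$. These values of $z$ differ by at least $(r/4-2t)/3-2t\ge r/24$. The thresholds for $\lambda_1$ thus differ by $\Omega(r\sqrt m)=\Omega(\sqrt{\log n}/\epsilon)$. $\square$

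*Proof of Theorem 4.7.* Asymptotic notation in this proof refers to $j\to\infty$. Let $d=200j$, $\tau=c_1/\sqrt{\ln d}$ for a small constant $c_1$, and $\theta=100\tau\sqrt d$. Suppose that an algorithm has error below $\theta/10$ with probability at least $2/3$ on every input. For any constant $\delta>0$, the median of constantly many runs has failure probability at most $\delta$ and constant budget $\rho_1$. We choose $\delta$ at the end.

*The instance.* Let $x_1,x_2,\dots$ be independent Gaussian vectors in $\mathbb R^d$, projected onto $\mathbf 1^\perp$ and divided by $\sqrt d$. Put $W_k=\sum_{i\le k}x_ix_i^T$ for $k\in\{j-2,j-1,j\}$. Give each pair $u<v\le d$ the weight
$$\tfrac12+\theta W_k[u,v]+\tau g_{uv},$$
with independent $g_{uv}\sim N(0,1)$. All other weights are zero. The queries are defined for all real weights, so the transcript has a density $p_k$.

By standard Gaussian and Bernstein bounds [4, 20], the following hold with probability $1-o(1)$:

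- the $k$ nonzero eigenvalues of $W_k$ lie in $[\frac12,2]$;
- its diagonal entries are at most $1/100$, and its other entries are $O(\sqrt{\ln d/d})$;
- the symmetric matrix $(g_{uv})$ has norm at most $3\sqrt d$ and entries $O(\sqrt{\ln d})$.

For small $c_1$, all weights then lie in $[0,1]$. Moreover, $A$ is within $\theta/10$ in operator norm of $\frac12\mathbf 1\mathbf 1^T+\theta W_k$, padded with zeros. The latter matrix has $k+1$ eigenvalues of at least $\theta/2$, and its other eigenvalues are zero. Let $\mathcal E$ be the event that the output exceeds $\theta/4$. It follows that
$$\int_{\mathcal E}p_{j-2}\le\delta+o(1),\qquad\int_{\mathcal E}p_{j-1}\ge1-\delta-o(1).\tag{9}$$

*The likelihood.* Fix a transcript, including the server's coins. Its log-density is a concave quadratic in the $\binom d2$ weights. The negative Hessian $\mathcal I$ has diagonal entries at most $2\rho_1$. Averaging over the $g_{uv}$ replaces $\mathcal I$ by $\mathcal I(I+\tau^2\mathcal I)^{-1}$. Hence $p_k=\mathbb E\,\Phi(W_k)$, where
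$$\Phi(W)=\exp\big(\ell(W)-\tfrac12\langle W,\mathcal KW\rangle\big).$$
Here $\ell$ is affine and $\mathcal K$ is a positive semidefinite operator on symmetric matrices. Both depend on the transcript, and
$$\|\mathcal K\|\le\theta^2/\tau^2=10^4d,\qquad\mathrm{tr}\,\mathcal K\le\rho_1\theta^2d^2=O(\rho_1d^3/\ln d).$$

Write $\psi(x,x')=\langle xx^T,\mathcal K(x'x'^T)\rangle$. Call $x$ *good* if $\|W_{j-2}+xx^T\|\le2$ and $\psi(x,x)\le d/\sqrt{\ln d}$. Let
$$p^*=\mathbb E\big[\Phi(W_{j-1})\mathbf 1\{x_{j-1}\text{ is good}\}\big].$$

*A symmetry.* Multiplying $X=[x_1\cdots x_k]$ on the right by an orthogonal matrix changes neither its law nor $W_k$. In an expectation involving $W_k$ and one or two columns of $X$, we may therefore replace these columns by $X\omega$ and $X\omega'$. Here $(\omega,\omega')$ is an independent uniform orthonormal pair in $\mathbb R^k$.

For symmetric $H$, we have $\mathbb E(\omega^TH\omega)^2=((\mathrm{tr}H)^2+2\|H\|_F^2)/(k(k+2))$. Take $k=j-1$ and expand $\mathcal K$ in its eigenvectors. Whenever $\|W_k\|\le2$, we get
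$$\mathbb E_\omega\psi(X\omega,X\omega)\le\frac{\langle W_k,\mathcal KW_k\rangle+8\,\mathrm{tr}\,\mathcal K}{k^2}=O(1+\rho_1d/\ln d).$$
Markov's inequality gives $\int(p_{j-1}-p^*)=o(1)$.

*A second moment.* Since $\ln\Phi$ is quadratic,
$$\Phi(W+xx^T)\,\Phi(W+x'x'^T)=\Phi(W)\,\Phi(W+xx^T+x'x'^T)\,e^{\psi(x,x')}.$$
The Cauchy–Schwarz inequality over $W_{j-2}$ therefore gives
$$(p^*)^2\le p_{j-2}\,\mathbb E\big[\Phi(W_j)\,e^{\psi(x_{j-1},x_j)}\mathbf 1\{x_{j-1},x_j\text{ are good}\}\big].\tag{10}$$
Weaken the indicator to the two conditions $\|W_j\|\le4$ and $\psi(x_{j-1},x_{j-1})\le d/\sqrt{\ln d}$. Then apply the symmetry with $k=j$, writing $x=X\omega$ and $x'=X\omega'$.

For a uniform unit vector $\omega\in\mathbb R^q$ and symmetric $H$ with $\|H\|_F\le q/4$, Jensen's inequality over the length of a Gaussian vector $g$ gives
$$\mathbb E\,e^{\omega^TH\omega}\le\mathbb E\,e^{g^THg/q}=\det(I-2H/q)^{-1/2}\le e^{1+\mathrm{tr}H/q}.\tag{11}$$

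First average over $\omega'$. The relevant matrix $H$ is the compression of $X^T\mathcal K(xx^T)X$ to $\omega^\perp$. It satisfies
$$\|H\|_F\le4\sqrt{\|\mathcal K\|\psi(x,x)}=o(j),\qquad\mathrm{tr}H=\langle\mathcal K(xx^T),W_j-xx^T\rangle\le x^T\mathcal K(W_j)x.$$
By (11), the average of $e^{\psi(x,x')}$ is at most $\exp(1+\omega^TH'\omega)$, where $H'=X^T\mathcal K(W_j)X/(j-1)$.

We have $\|H'\|_F\le16\sqrt j\,\|\mathcal K\|/(j-1)=O(\sqrt j)$, and so $\mathrm{tr}H'=O(j)$. A second use of (11) bounds the average over $\omega$ by an absolute constant $C_1\ge1$, independent of $\rho_1$.

Thus (10) gives $(p^*)^2\le C_1p_{j-2}p_j$. Take square roots, integrate over $\mathcal E$, and use Cauchy–Schwarz and (9). We obtain
$$(1-\delta-o(1))^2\le C_1(\delta+o(1)),$$
which is false for $\delta=1/(4C_1)$ and large $j$. $\square$

## 5 Conclusion

The unclipped path-counting iteration can have exponentially growing noise, yet its growth rate is an accurate statistic. It gives the spectral radius of every graph under pure edge LDP with polylogarithmic error, within one logarithmic factor of optimal. A block version gives the entire spectrum, with error $\tilde O(\sqrt j/\epsilon)$ at position $j$ from either end.

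Our results are theoretical, and we have not optimized the constants. Two questions remain open. The first is whether the $\sqrt j$ lower bound holds for all edge LDP algorithms on unweighted graphs. The second is whether polylogarithmic additive error is possible in polylogarithmically many rounds when $\lambda_1$ is large.
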